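## LAWS OF LARGE NUMBERS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Consider $\bar X_n=n^{-1}\sum_{1\le i\le n}X_i$ for random elements with a common distribution $P$ in a separable complete metric linear space $\mathbb V$, not necessarily locally convex. Necessary and sufficient conditions on $P$ are given for $\bar X_n$ to converge, almost surely or in probability, for every stationary ergodic sequence with marginal $P$. This happens exactly when $P$ is Birkhoff integrable, with integrable norm, in some Banach space continuously embedded in $\mathbb V$. The Banach space cannot always be taken separable. The theorem is used to determine the separable order continuous quasi-Banach function spaces in which this law holds for every nonnegative process with integrable quasi-norm and with mean in the space. For empirical distribution functions of iid samples, the strong law is characterized in every function space with a monotone $F$-norm.

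**Key words:** Law of Large Numbers, Ergodic Theorem, $F$-spaces, Quasi-Banach Function Spaces, Birkhoff Integral, Empirical Distribution Function.

**AMS (MOS) subject classifications:** 60B12, 60F15, 46A16, 37A30, 62G30.

### 1. Introduction

The strong law of large numbers (SLLN) in separable Banach spaces is due to Mourier [12]. Integrability of the norm is necessary and sufficient there, both for iid sequences and for the class of all stationary ergodic sequences with a given marginal. Landers and Rogge [10] carried the ergodic theorem over to locally convex Fréchet spaces. Talagrand [16] characterized the iid SLLN in nonseparable Banach spaces. Van Handel [7] showed that a separable, uniformly bounded class of functions on a standard space obeys the uniform SLLN for all stationary sequences once it does so for all iid sequences.

Without local convexity even the existence of a mean is in doubt. By Mazur and Orlicz [11], continuous functions on $[0,1]$ with values in such a space need not be Riemann integrable. Integrals for restricted classes of functions were constructed by Vogt [17] and by Ansorena and Bello [2], and strong laws under nonhomogeneous norms were studied by Woyczyński [19]. Necessary and sufficient conditions were found by Norvaiša [14], in his work on $L$-statistics, for the following random element. For a df $F$, put $T_F=\{t:0<F(t)<1\}$ and

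$$m_F=F\wedge(1-F),\qquad \psi(x)(t)=\begin{cases}\mathbb 1\{x\le t\},&\text{if }F(t)\le 1/2,\\ \mathbb 1\{x>t\},&\text{if }F(t)>1/2.\end{cases}\tag{1.1}$$

By Theorem 4.2 of [14], the empirical df $\mathbb F_n$ of an iid sample from $F$ satisfies $\|\mathbb F_n-F\|\to0$ a.s. in $\mathbb L_p(T_F,\mu)$, $0<p<\infty$, if and only if

$$E\|\psi(X)\|<\infty\quad\text{and}\quad\|m_F\|<\infty,\tag{1.2}$$

where $X$ has the df $F$. For $p<1$ the proof passes to the Banach space $\mathbb L_1(m_F^{p-1}\mu)$, which is embedded in $\mathbb L_p(\mu)$ by Hölder's inequality. It is remarked in [14] that less is known about general random elements outside Banach spaces.

We prove that such a passage to a Banach space is always possible when the law is required to hold for all stationary ergodic sequences. This is so for every distribution on every separable complete metric linear space, even one without nonzero continuous linear functionals. The Banach space is constructed from the convergence of the averages alone. A category argument makes the convergence locally uniform over rearrangements, Rokhlin towers turn this uniformity into a packing inequality, and linear programming duality converts the packing inequality into an integrable weight.

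Two applications follow. We find the separable order continuous quasi-Banach function spaces in which the analogue of (1.2) is the criterion for all nonnegative stationary ergodic sequences. We also show that the iid law and the ergodic law hold for the same distributions only in locally convex spaces. The iid law for a general distribution is not characterized here. For empirical df's, however, we characterize it in every function space with a monotone $F$-norm.

### 2. Results

An *$F$-norm* on a real linear space $\mathbb V$ is a subadditive function $\rho\ge0$, vanishing only at $0$, such that $\rho(ax)\le\rho(x)$ for $|a|\le1$ and $\rho(ax)\to0$ as $a\to0$. If the metric $\rho(x-y)$ is complete, $\mathbb V$ is an *$F$-space*. A set $K$ is *bounded* if $\sup_{x\in K}\rho(ax)\to0$ as $a\to0$. By the Aoki-Rolewicz theorem [8], we may assume for a quasi-Banach space that some power of its quasi-norm $\|\cdot\|$ is an $F$-norm. A *Banach subspace* of $\mathbb V$ is a linear subspace $\mathbb B$ with a complete norm for which the inclusion is continuous. We put $\|x\|_{\mathbb B}=\infty$ for $x\notin\mathbb B$.

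Let $P$ be a Borel probability on a separable $F$-space $\mathbb V$. We say that $P$ satisfies the *ergodic SLLN* (the *ergodic WLLN*) if $\bar X_n$ converges in $\mathbb V$ almost surely (in probability) for every stationary ergodic sequence with marginal $P$. The limit is allowed to depend on the sequence. For a nonintegrable real marginal, two such sequences can indeed have different limits [5].

Two conditions on $P$ will be used. The *envelope condition* requires a Borel function $w:\mathbb V\to[1,\infty]$ such that

$$\int w\,dP<\infty\quad\text{and}\quad K_w:=\operatorname{conv}\{\pm x/w(x):w(x)<\infty\}\ \text{ is bounded}.\tag{2.1}$$

A *cell system* is a finite family $\mathcal C=(C_j)$ of disjoint Borel sets of positive probability. Put $P(\mathcal C)=\sum_jP(C_j)$ and

$$D(\mathcal C):=\sum_jP(C_j)\operatorname{conv}(C_j-C_j).$$

This is the convex hull of all differences of Riemann sums $\sum_jP(C_j)x_j$ with $x_j\in C_j$. The *oscillation condition* requires, for every $\epsilon>0$, a cell system such that

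$$P(\mathcal C)>1-\epsilon\quad\text{and}\quad\rho\le\epsilon\ \text{ on }D(\mathcal C).\tag{2.2}$$

The main result is Theorem 5.1 below. It contains the following statement.

**Corollary 2.1:** *For a Borel probability $P$ on a separable $F$-space, the ergodic SLLN and the ergodic WLLN are each equivalent to the envelope and oscillation conditions taken together. If these hold, there are a Banach subspace $\mathbb B$ with $\int^*\|x\|_{\mathbb B}\,dP<\infty$ and an element $m\in\mathbb B$ such that*

$$\|\bar X_n-m\|_{\mathbb B}\to0\quad\text{a.s.}\tag{2.3}$$

*for every stationary ergodic sequence with marginal $P$.*

In a separable Banach space, (2.2) is automatic and (2.1) is Mourier's condition.

A *function space* over a $\sigma$-finite measure space $(T,\mu)$ is an $F$-space $\mathbb V$ of classes of measurable functions such that $|f|\le|g|$ and $g\in\mathbb V$ imply $f\in\mathbb V$ and $\rho(f)\le\rho(g)$. We put $\rho=\infty$ outside $\mathbb V$. The space is *order continuous* if $|f_n|\le f\in\mathbb V$ and $f_n\to0$ a.e. imply $\rho(f_n)\to0$. For a nonnegative random element $X$ of a quasi-Banach function space, the analogue of (1.2) is

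$$E\|X\|<\infty\quad\text{and}\quad m\in\mathbb V,\qquad\text{where }m(t):=EX(t).\tag{2.4}$$

Theorem 6.1 below concerns separable order continuous quasi-Banach function spaces. It shows that (2.4) always implies the ergodic SLLN exactly when the quasi-norm is equivalent, on the positive cone, to the sum of a sublinear and a superlinear functional. Here is a special case.

**Corollary 2.2:** *Let $\mathbb V$ be the mixed norm space $\mathbb L_p(\mathbb L_q)$ over the unit square, $0<p,q<\infty$. Then (2.4) implies the ergodic SLLN for all $X\ge0$ if and only if $p,q\le1$ or $p,q\ge1$.*

For iid empirical df's no such restriction on the space is needed. The next statement is a case of Theorem 7.1.

**Corollary 2.3:** *In every order continuous quasi-Banach function space over $T_F$, the empirical df of an iid sample satisfies $\|\mathbb F_n-F\|\to0$ a.s. if and only if (1.2) holds.*

Sections 3 and 4 prepare the proof of the main theorem. Section 3 constructs the Banach subspace from (2.1) and (2.2), and Section 4 contains the duality argument. The theorem and its first consequences are in Section 5. Function spaces are treated in Section 6, and empirical df's in Section 7.

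### 3. Riemann Sums

We say that $P$ is *absolutely Birkhoff integrable* in a Banach subspace $\mathbb B$ if $\int^*\|x\|_{\mathbb B}\,dP<\infty$ and the oscillation condition holds with $\|\cdot\|_{\mathbb B}$ in place of $\rho$. The name refers to the integral of Garrett Birkhoff [4]. The set $D(\mathcal C)$ is convex and symmetric, and it can only decrease when cells are shrunk or discarded.

**Lemma 3.1:** *If $P$ satisfies the envelope and oscillation conditions, then it is absolutely Birkhoff integrable in some Banach subspace.*

**Proof:** For $k\ge1$, take $\mathcal C_k$ satisfying (2.2) with $\epsilon=4^{-k}$. After shrinking its cells slightly, we may assume that $w\le M_k<\infty$ on them. Then $D_k:=D(\mathcal C_k)\subset2M_kK_w$. Hence the sets

$$K_N:=K_w+2D_1+\dots+2^ND_N$$

are bounded, convex and symmetric, and they increase with $N$. Let $K$ be the closure of their union. Since $\rho\le2^{-k}$ on $2^kD_k$, for every $N$ and $|a|\le1$ we have

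$$\sup_{x\in K}\rho(ax)\le\sup_{x\in K_N}\rho(ax)+2^{-N}.$$

Thus $K$ is bounded. Its Minkowski functional is therefore a norm on its linear span $\mathbb B$, and the inclusion into $\mathbb V$ is continuous. A Cauchy sequence in $\mathbb B$ converges in $\mathbb V$, and then also in $\mathbb B$ because $K$ is closed. Finally, $\|x\|_{\mathbb B}\le w(x)$, and $\|\cdot\|_{\mathbb B}\le2^{-k}$ on $D_k$. $\square$

The next lemma is the Blum-DeHardt bracketing argument (cf. [7]) in vector form.

**Lemma 3.2:** *If $P$ is absolutely Birkhoff integrable in $\mathbb B$, then there is $m\in\mathbb B$ such that (2.3) holds for every stationary ergodic sequence with marginal $P$.*

**Proof:** Let $v$ be an integrable Borel majorant of $\|\cdot\|_{\mathbb B}$, and let $\epsilon>0$. Choose $\mathcal C$ so that $\|\cdot\|_{\mathbb B}\le\epsilon$ on $D(\mathcal C)$, $v$ is bounded on the cells, and $\int_{C_0}v\,dP\le\epsilon$, where $C_0$ is the complement of the cells. Fix $z_j\in C_j$ and put $m_\epsilon=\sum_jP(C_j)z_j$.

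Let $p_{nj}$ be the proportion of $X_1,\dots,X_n$ falling in $C_j$, and let $y_{nj}\in\operatorname{conv}C_j$ be the mean of these observations. Almost surely, for large $n$,

$$\bar X_n-m_\epsilon=\sum_jP(C_j)(y_{nj}-z_j)+\sum_j(p_{nj}-P(C_j))y_{nj}+\frac1n\sum_{i\le n}X_i\mathbb 1_{C_0}(X_i).$$

The first sum belongs to $D(\mathcal C)$. The scalar ergodic theorem, applied to $\mathbb 1_{C_j}$ and $v\mathbb 1_{C_0}$, now gives $\limsup_n\|\bar X_n-m_\epsilon\|_{\mathbb B}\le2\epsilon$ a.s. In particular, $\|m_\epsilon-m_{\epsilon'}\|_{\mathbb B}\le2\epsilon+2\epsilon'$. The limit $m$ of $m_{1/k}$ has the required property. $\square$

### 4. Rearrangements

Let $\lambda$ be Lebesgue measure on $\Omega=[0,1]$, and let $\tau$ be an invertible ergodic transformation preserving $\lambda$. We use three standard facts.

1. A set of positive measure in $\Omega$, with normalized $\lambda$, carries a random element with any prescribed distribution on a Polish space.
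2. For all $H\ge1$ and $\theta>0$ there is a set $\Delta$ such that $\Delta,\tau\Delta,\dots,\tau^{H-1}\Delta$ are disjoint and cover measure more than $1-\theta$ (Rokhlin's lemma, cf. [15]).
3. A bounded sequence in $\mathbb L_1(P)$ has a subsequence whose Cesàro means converge almost everywhere (Komlós [9]).

For measurable $f,g:\Omega\to\mathbb V$, put

$$d(f,g)=\int\rho(f-g)\wedge1\,d\lambda,\qquad A_nf=\frac1n\sum_{i=0}^{n-1}f\circ\tau^i.$$

Then $d(A_nf,A_ng)\le n\,d(f,g)$. The set $\mathcal R(P)$ of all $f$ with distribution $P$ is nonempty and complete under $d$. Fix an infinite set $\mathcal N$ of positive integers. Throughout this section we assume that

$$\{f\in\mathcal R(P):(A_nf)_{n\in\mathcal N}\text{ converges in measure}\}\ \text{ is not meager in }\mathcal R(P).\tag{4.1}$$

The first step follows the proof of Banach's principle.

**Lemma 4.1:** *For every $\delta>0$ there are a cell system $\mathcal C$ with $P(\mathcal C)=1$ and disjoint sets $\Omega_j$ with $\lambda(\Omega_j)=P(C_j)$ such that*

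$$d(A_nf,A_ng)\le\delta,\qquad n\in\mathcal N,$$

*whenever $f,g\in\mathcal R(P)$ map almost every point of $\Omega_j$ into $C_j$, for all $j$.*

**Proof:** For $N\in\mathcal N$, consider the set of $f\in\mathcal R(P)$ with $d(A_nf,A_Nf)\le\delta/4$ for all $n\ge N$ in $\mathcal N$. These sets are closed and cover the set in (4.1). So one of them contains an open ball, with center $f_0$ and radius $r$, say. We may assume $2Nr\le\delta/2$. For $f,g$ in this ball, $d(A_nf,A_ng)\le\delta/2$ if $n\le N$, and hence $d(A_nf,A_ng)\le\delta$ for all $n\in\mathcal N$.

By separability there is $\mathcal C$ with $P(\mathcal C)=1$ whose cells have diameter less than $r/2$, except for at most one cell, which has probability less than $r/2$. Put $\Omega_j=f_0^{-1}(C_j)$. The functions in the statement then lie in the ball. $\square$

A *$\mathcal C$-configuration* is a finite list $\gamma=(a_l,x_l,y_l)_l$ in which $x_l$ and $y_l$ lie in a common cell $C_{j(l)}$ and

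$$a_l>0,\qquad\sum_{l:\,j(l)=j}a_l\le P(C_j)\quad\text{for all }j.\tag{4.2}$$

For a function $w\ge0$ on $\mathbb V$, write

$$b(\gamma)=\sum_la_l(x_l-y_l),\qquad\gamma(w)=\sum_la_l\,(w(x_l)+w(y_l)).$$

The following proposition produces convexity, since it guarantees that $b(\gamma)$ is small by a linear constraint on $\gamma$. The duality in its proof resembles that between moduli and plans [1]. Komlós-type limits have been used to obtain dual solutions in optimal transport [3].

**Proposition 4.2:** *For every $\epsilon\in(0,1)$ there are a cell system $\mathcal C$ with $P(\mathcal C)=1$ and a Borel function $w:\mathbb V\to[0,\infty]$ with $\int w\,dP\le\epsilon$ such that every $\mathcal C$-configuration with $\gamma(w)<1$ satisfies $\rho(b(\gamma))\le\epsilon$.*

**Proof:** Take $\mathcal C$ and $(\Omega_j)$ from Lemma 4.1 with $\delta=\epsilon^2$. A *box* is a finite list $\beta=(a_l,S_l,S_l')_l$ with the following properties. Its *sides* $S_l,S_l'$ are nonempty Borel subsets of a common cell $C_{j(l)}$, its weights satisfy (4.2), and for some $r_\beta>0$,

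$$\rho\Big(\sum_la_l'(x_l-y_l)\Big)>\epsilon\quad\text{whenever }x_l\in S_l,\ y_l\in S_l',\ |a_l'-a_l|<r_\beta.\tag{4.3}$$

*Step 1: a packing inequality.* Let $\mathcal A$ be a finite Borel partition of $\mathbb V$, and consider finitely many boxes whose sides belong to $\mathcal A$. For $S\in\mathcal A$, put

$$\nu_\beta(S)=\sum_la_l\big(\mathbb 1\{S_l=S\}+\mathbb 1\{S_l'=S\}\big).$$

We claim that for numbers $\pi_\beta\ge0$,

$$\sum_\beta\pi_\beta\nu_\beta(S)\le P(S)\ \text{ for all }S\in\mathcal A\quad\Longrightarrow\quad s:=\sum_\beta\pi_\beta\le\epsilon.\tag{4.4}$$

Since $\epsilon<1$ and the $\pi_\beta$ can be scaled down, we may assume $s\le1$. We discard the boxes with $\pi_\beta=0$, so that all sides have positive probability.

For each $\beta$, by (4.2), choose sets $G_{\beta l}\subset\Omega_{j(l)}$, disjoint in $l$, with $\lambda(G_{\beta l})=a_l$. Let $\theta>0$. By the ergodic theorem, there are $n\in\mathcal N$ and a set $\Omega'$ of measure more than $1-\theta$ on which

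$$|A_n\mathbb 1_{G_{\beta l}}-\lambda(G_{\beta l})|<r_\beta\quad\text{for all }\beta,l.$$

Take a Rokhlin tower $\Gamma=\bigcup_{i<H}\tau^i\Delta$ with $H>n/\theta$ and $\lambda(\Gamma)>1-\theta$.

Consider the following random object $Z$. With probability $1-s$ it is blank. With probability $\pi_\beta$ it consists of the label $\beta$ and pairs $(\xi_l,\eta_l)$. To obtain the pairs, draw independent $x_l,y_l$ from $P(\cdot\,|S_l)$ and $P(\cdot\,|S_l')$. A single fair coin then decides whether $(\xi_l,\eta_l)=(x_l,y_l)$ for all $l$, or $(\xi_l,\eta_l)=(y_l,x_l)$ for all $l$.

Partition $\Delta$ by the finitely many sets $\tau^{-i}G_{\beta l}$, $i<H$. Realize the distribution of $Z$ on each piece of positive measure, and put $Z(\tau^i\omega)=Z(\omega)$ for $\omega\in\Delta$ and $i<H$. Conditionally on $\Gamma$, the object $Z$ has the prescribed distribution and is independent of each $G_{\beta l}$.

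If $\omega\in\Gamma$ has label $\beta$ and lies in $G_{\beta l}$, put $f(\omega)=\xi_l$ and $g(\omega)=\eta_l$. Let $G$ be the set of all such points. Because of the coin, $f$ and $g$ carry $\lambda|_G$ to the same measure

$$Q=\sum_\beta\pi_\beta\sum_l\lambda(G_{\beta l}\cap\Gamma)\,\frac{P(\cdot\,|S_l)+P(\cdot\,|S_l')}{2}.$$

The hypothesis of (4.4) gives $Q\le P$. Also, $Q(C_j)=\lambda(G\cap\Omega_j)$. We can therefore define $f=g$ on $\Omega_j\setminus G$ so that the image of $\lambda$ on this set is $(P-Q)|_{C_j}$. Now $f,g\in\mathcal R(P)$, and Lemma 4.1 applies to them.

Suppose that $\omega\in\Omega'$ lies in one of the lowest $H-n$ levels of the tower and has label $\beta$. Then $Z$ is constant along $\omega,\dots,\tau^{n-1}\omega$, and so

$$A_nf(\omega)-A_ng(\omega)=\pm\sum_lA_n\mathbb 1_{G_{\beta l}}(\omega)\,(x_l-y_l).$$

By (4.3), the $F$-norm of this vector exceeds $\epsilon$. Such points have measure at least $s-3\theta$. Hence $\epsilon(s-3\theta)\le d(A_nf,A_ng)\le\epsilon^2$, and (4.4) follows as $\theta\to0$.

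*Step 2: duality.* Maximizing $s$ under the constraints in (4.4) is a finite linear program, which is feasible and has value at most $\epsilon$. A solution of its dual is a function $u\ge0$, constant on each $S\in\mathcal A$, such that

$$\int u\,dP\le\epsilon\quad\text{and}\quad\sum_{S\in\mathcal A}\nu_\beta(S)u(S)\ge1\quad\text{for each of the boxes }\beta.\tag{4.5}$$

*Step 3: passage to the limit.* Fix a countable base of $\mathbb V$. There are countably many boxes with rational weights whose sides are intersections of a cell with a basic open set. Enumerate them as $\beta_1,\beta_2,\dots$. Let $\mathcal A$ be the partition generated by the sides of the first $N$ of these, and subdivide those boxes into boxes with sides in $\mathcal A$. Step 2 gives a function $u_N$. (If there are no boxes, take $u_N=0$.)

Let $\gamma$ be a configuration with rational weights and $\rho(b(\gamma))>\epsilon$. By continuity of the linear operations, some $\beta_i$ has the same weights as $\gamma$ and has $x_l\in S_l$, $y_l\in S_l'$ for all $l$. Thus (4.5) gives $\gamma(u_N)\ge1$ for all $N\ge i$.

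By Komlós' theorem, the Cesàro means $\bar u_k$ of a subsequence of $(u_N)$ converge $P$-a.e. Define $w=\limsup_k\bar u_k$ at every point of $\mathbb V$. Fatou's lemma gives $\int w\,dP\le\epsilon$. Since $\gamma$ has finitely many terms,

$$\gamma(w)\ge\limsup_k\gamma(\bar u_k)\ge1.$$

Finally, if $\gamma$ has arbitrary weights and $\rho(b(\gamma))>\epsilon$, decrease its weights slightly to rational numbers. The strict inequality persists, so again $\gamma(w)\ge1$. This proves Proposition 4.2. $\square$

### 5. Stationary Ergodic Sequences

We can now prove the main result.

**Theorem 5.1:** *For a Borel probability $P$ on a separable $F$-space $\mathbb V$, the following are equivalent:*

(1) *$P$ satisfies the ergodic SLLN;*

(2) *$P$ satisfies the ergodic WLLN;*

(3) *(4.1) holds for some invertible ergodic $\tau$ and some infinite $\mathcal N$;*

(4) *$P$ satisfies the envelope and oscillation conditions;*

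(5) *$P$ is absolutely Birkhoff integrable in some Banach subspace $\mathbb B$.*

*In this case (2.3) holds, with the same $m$ for all stationary ergodic sequences with marginal $P$.*

**Remark:** In (3) one may take a Bernoulli shift. Hence, if (4) fails, the weak law already fails for some stationary functional of an iid sequence.

**Proof:** Clearly (1) implies (2), and (2) implies (3) by Baire's theorem. Lemmas 3.1 and 3.2 give (4)$\Rightarrow$(5)$\Rightarrow$(1) and the last assertion. It remains to derive (4) from (3).

For $k\ge1$, let $\mathcal C_k$ and $w_k$ be given by Proposition 4.2 with $\epsilon=4^{-k}$. Put $w=1+\sum_k2^kw_k$. Redefine $w=\infty$ on the null set of points not covered by some $\mathcal C_k$. Then $w$ is integrable, and for every $\mathcal C_k$-configuration,

$$\gamma(w)<2^k\quad\Longrightarrow\quad\rho(b(\gamma))\le4^{-k}.\tag{5.1}$$

To verify the oscillation condition, let $\epsilon\in(0,1)$. Choose $M$ with $P(w>M)<\epsilon$, and then $k$ with $2^k>2M$ and $4^{-k}\le\epsilon$. Let $\mathcal C$ consist of the non-null intersections of the cells of $\mathcal C_k$ with $\{w\le M\}$. Each element of $D(\mathcal C)$ equals $b(\gamma)$ for a $\mathcal C_k$-configuration with $\gamma(w)\le2M$. So (5.1) gives (2.2).

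To verify the envelope condition, fix $k$. In each cell $C_j$ of $\mathcal C_k$ choose $z_j$ with $w(z_j)<\infty$, and put $W=\max_jw(z_j)$. Consider a vector

$$y=\sum_lt_l\,x_l/w(x_l),\qquad t_l>0,\quad\sum_lt_l\le1,\quad w(x_l)<\infty,$$

and let $C_{j(l)}$ be the cell containing $x_l$. Let $a>0$ be at most $\min_jP(C_j)$ and at most $1/(1+W)$. Then $\gamma=(at_l/w(x_l),x_l,z_{j(l)})_l$ is a $\mathcal C_k$-configuration with $\gamma(w)\le1$. By (5.1),

$$\rho(ay)\le4^{-k}+\sum_j\rho(az_j).$$

Every element of $K_w$ is a difference of two such vectors, either of which may be an empty sum. Hence $\limsup_{a\to0}\sup_{x\in K_w}\rho(ax)\le2\cdot4^{-k}$. Since $k$ is arbitrary, $K_w$ is bounded. This proves Theorem 5.1. $\square$

Neither half of (4) can be dropped. Every discrete distribution satisfies the oscillation condition. On the other hand, let $X(t)=\cot((t-U)/2)$ in $\mathbb L_p$ of the circle, where $0<p<1$ and $U$ is uniform. Kolmogorov's inequality for conjugates of measures (cf. [20]) gives (2.1) with $w=1$ on the range of $X$ and $w=\infty$ elsewhere. But the iid averages are standard Cauchy at each $t$, so they do not converge.

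The next example shows that the Birkhoff integral in (5) cannot be replaced by the Bochner integral.

**Example 5.2:** For each dyadic interval $I\subset[0,1)$ of length $2^{-k}$, $k\ge1$, consider the functions on $I$ which are constant on dyadic intervals of length $4^{-k}$. Compute their $\mathbb L_p$ quasi-norms with normalized Lebesgue measure on $I$. Let $\mathbb V$ be the $c_0$-sum, over all $I$, of these spaces with $\|\cdot\|_{1/2}$. It is a separable quasi-Banach space.

Let $U$ be uniform on $[0,1)$. Put $X_I=0$ if $U\notin I$. Otherwise put $X_I=2^k\mathbb 1_{I'}$, where $I'$ is the dyadic interval of length $4^{-k}$ containing $U$. In the latter case $\|X_I\|_{1/2}=2^{-k}$ and $\|X_I\|_1=1$. Thus $X$ has norm one in the Banach subspace

$$\mathbb B=\{x\in\mathbb V:\|x\|_{\mathbb B}:=\sup_I\|x_I\|_1<\infty\}.$$

Take as cells the images under $X$ of the dyadic intervals of length $4^{-r}$. The components of a Riemann sum with $k\le r$ do not depend on the points chosen, and the other components have $\|\cdot\|_1\le2^{-r}$. So (5) holds.

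Suppose that $X$ had integrable norm in a separable Banach subspace. By the Lusin-Souslin theorem it would be Borel measurable there, and hence Bochner integrable. With $\mathcal D_k$ the $k$-th dyadic $\sigma$-field of $U$, martingale convergence would give $E(X|\mathcal D_k)-X\to0$ a.s. in $\mathbb V$. But the component of this difference at the interval $I\ni U$ of length $2^{-k}$ is $\mathbb 1_I-2^k\mathbb 1_{I'}$, whose quasi-norm is at least one. Hence no separable Banach subspace will do.

Theorem 5.1 makes the theory of operators on Banach spaces available. For example, Nikishin's theorem ([13]; cf. Chapter VI of [6]) says that a continuous linear operator from a Banach space into $\mathbb L_0[0,1]$ is bounded into weak-$\mathbb L_1(\mu)$ for some probability $\mu$ equivalent to $\lambda$. Applying it to the inclusion of $\mathbb B$ gives the following.

**Corollary 5.3:** *Let $P$ satisfy the ergodic WLLN in $\mathbb L_0[0,1]$, with the topology of convergence in measure. Then there are a function $m$ and a probability $\mu$ equivalent to $\lambda$ such that*

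$$\sup_{s>0}\,s\,\mu\{t:|\bar X_n(t)-m(t)|>s\}\to0\quad\text{a.s.}$$

*for every stationary ergodic sequence with marginal $P$.*

**Remark:** The variables $X(t)$ need not be integrable. Take an integrable function $h$ on the circle whose conjugate $\tilde h$ is not integrable, and put $X=\tilde h(\cdot+U)$. By Kolmogorov's theorem, the image of $\mathbb L_1$ under conjugation, with the quotient norm, is a separable Banach subspace of $\mathbb L_p$ for $0\le p<1$. The element $X$ is Bochner integrable in it, so the ergodic SLLN holds. Yet $E|X(t)|=\infty$ for every $t$.

We next compare the ergodic law with the iid law.

**Theorem 5.4:** *A separable $F$-space is locally convex if and only if every distribution on it which satisfies the iid SLLN also satisfies the ergodic SLLN.*

**Proof:** Let $\mathbb V$ be locally convex. The iid SLLN gives $X_n/n\to0$ a.s., so every continuous seminorm of $X$ is integrable by the Borel-Cantelli lemma. Apply the ergodic theorem for separable Banach spaces to each of countably many seminorms defining the topology. It shows that the averages of any stationary ergodic sequence are a.s. Cauchy.

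Suppose now that $\mathbb V$ is not locally convex. We start from a series of the kind used in [11]. There is $\epsilon>0$ such that, for each $k\ge1$, some convex combination $\sum_it_{ki}z_{ki}$ with $\rho(z_{ki})\le4^{-k}$ has $F$-norm greater than $\epsilon$. List the pairs $(2^{-k}t_{ki},2^kz_{ki})$, in order of increasing $k$, as $(c_j,y_j)$. Then $\sum_jc_j=1$ and $y_j\to0$, but $\sum_jc_jy_j$ diverges.

Draw an index $j$ with probability $p_j>0$ and an independent fair sign, and put $X=\pm c_jy_j/p_j$. With the remaining probability put $X=0$. The ergodic SLLN fails for every choice of $(p_j)$. Indeed, Theorem 5.1 would give $\sum_jc_j\|y_j\|_{\mathbb B}<\infty$, and the series would converge.

For iid copies of $X$, write $\bar X_n=\sum_j\xi_{nj}y_j$, where $\xi_{nj}$ is the average of the signed coefficients drawn with index $j$. By the scalar SLLN, almost surely $\xi_{nj}\to0$ for each $j$, and $\sum_j|\xi_{nj}|\le2$ for large $n$. Put $p_1=1/2$ and $n_0=0$. Given $p_1,\dots,p_J$, choose $n_J>n_{J-1}$ such that

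$$Pr\Big(\sup_{n\ge n_J}\rho\Big(\sum_{j\le J}\xi_{nj}y_j\Big)>2^{-J}\Big)\le2^{-J}.$$

This probability depends only on $p_1,\dots,p_J$. Then put $p_{J+1}=2^{-J-1}/n_J$. An index greater than $J$ appears among the first $n_J$ draws with probability at most $2^{-J}$. Hence, almost surely, for large $J$ and $n_{J-1}\le n<n_J$,

$$\rho(\bar X_n)\le2^{1-J}+2\rho(y_J).$$

Thus the iid SLLN holds. $\square$

### 6. Quasi-Banach Function Spaces

In this section $\mathbb V$ is a separable order continuous quasi-Banach function space with positive cone $\mathbb V_+$. Convergence in $\mathbb V$ implies local convergence in measure, and we use jointly measurable versions of random elements.

For $X\ge0$, condition (2.4) is necessary even for the iid SLLN. Its first part follows from the Borel-Cantelli lemma. Its second part holds because the scalar SLLN identifies the limit with $m$. The next theorem says when it is sufficient.

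**Theorem 6.1:** *For a separable order continuous quasi-Banach function space $\mathbb V$, the following are equivalent:*

(1) *the distribution of every $X\ge0$ satisfying (2.4) satisfies the ergodic SLLN;*

(2) *there are positively homogeneous functionals $\Phi,\Psi:\mathbb V_+\to[0,\infty)$, with $\Phi$ subadditive and $\Psi$ superadditive, and a constant $C$ such that*

$$\|x\|\le\Phi(x)+\Psi(x)\le C\|x\|,\qquad x\in\mathbb V_+.$$

**Proof:** Assume (1). For $y\in\mathbb V_+$ and $\delta>0$, define, using finite families in $\mathbb V_+$,

$$\Phi_0(y)=\inf\Big\{\sum_j\|x_j\|:\sum_jx_j=y\Big\},$$

$$\Psi_\delta(y)=\sup\Big\{\sum_i\|y_i\|:\sum_iy_i\le y,\ \ \Phi_0(y_i)\le\delta\|y_i\|\text{ for all }i\Big\}.$$

Both are positively homogeneous, $\Phi_0\le\|\cdot\|$ is subadditive, and $\Psi_\delta$ is superadditive. Also $\|y\|\le\Phi_0(y)/\delta+\Psi_\delta(y)$, as one sees by considering whether $\Phi_0(y)\le\delta\|y\|$. So it is enough to find $\delta$ with $\Psi_\delta\le\|\cdot\|/\delta$.

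Suppose that there is none. Taking $\delta=4^{-k}$ and normalizing, we obtain for each $k\ge1$ finitely many nonzero $y_{ki}\ge0$ with

$$\sum_i\|y_{ki}\|=1,\qquad\Big\|\sum_iy_{ki}\Big\|\le4^{-k},\qquad\Phi_0(y_{ki})\le4^{-k}\|y_{ki}\|.$$

Write $y_{ki}=\sum_jx_{kij}$ with nonzero $x_{kij}\ge0$ and $\sum_{i,j}\|x_{kij}\|\le2\cdot4^{-k}$. Let $X=x_{kij}/\|x_{kij}\|$ on disjoint events of probabilities $\|x_{kij}\|$, and let $X=0$ elsewhere. Then $\|X\|\le1$, and the series $m=\sum_k\big(\sum_iy_{ki}\big)$ converges in $\mathbb V$. Thus (2.4) holds.

By (1) and Theorem 5.1, $X$ has integrable norm in a Banach subspace $\mathbb B$, and $\|\cdot\|\le c\|\cdot\|_{\mathbb B}$ for some constant $c$. This gives the contradiction

$$\infty=\sum_{k,i}\|y_{ki}\|\le c\sum_{k,i,j}\|x_{kij}\|_{\mathbb B}=cE\|X\|_{\mathbb B}<\infty.$$

Conversely, assume (2). Let $X\ge0$ satisfy (2.4), and let $(X_i)$ be stationary ergodic with the same marginal $P$. For a Borel map $\phi:\mathbb V_+\to\mathbb V_+$, let $\bar Y_n$ be the average of $\phi(X_1),\dots,\phi(X_n)$. If $\phi$ has finite range, then $E\Phi(\bar Y_n)\le E\Phi(\phi(X))$ and $E\Psi(\bar Y_n)\le\Psi(E\phi(X))$. Hence

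$$E\|\bar Y_n\|\le C\big(E\|\phi(X)\|+\|E\phi(X)\|\big).\tag{6.1}$$

Suppose next that $\phi\le Lm$ for a constant $L$. For each $t$, take conditional expectations of $\phi(\cdot)(t)$ with respect to increasing finite $\sigma$-fields generating the Borel sets of $\mathbb V$. The resulting maps have finite range and the same mean, are bounded by $Lm$, and converge to $\phi$ almost everywhere for $P\otimes\mu$. By order continuity they converge in $\mathbb V$, $P$-a.e. So (6.1) holds for $\phi$ by bounded convergence.

Now let $\phi_M(x)=(x-Mm)^+$. Since $X$ vanishes a.e. on $\{m=0\}$, we may apply (6.1) to $\phi_M\wedge Lm$ and let $L\to\infty$. Thus (6.1) holds for $\phi_M$. Its right side then tends to zero as $M\to\infty$, by (2.4) and order continuity.

Finally, $X_i=X_i\wedge Mm+\phi_M(X_i)$. The averages of the first terms are bounded by $Mm$, and by the scalar ergodic theorem they converge to $m-E\phi_M(X)$ almost everywhere for $Pr\otimes\mu$. So they converge in $\mathbb V$ almost surely. Letting $M\to\infty$, we get $\bar X_n\to m$ in probability. Theorem 5.1 upgrades this to the ergodic SLLN. $\square$

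**Remark:** The quasi-norm used in Theorem 4.2 of [14] is a sum of two Lebesgue quasi-norms. Each is subadditive or superadditive on the positive cone, so that space satisfies (2).

**Proof of Corollary 2.2:** If $p,q\ge1$, the quasi-norm is subadditive. If $p,q\le1$, it is superadditive on $\mathbb V_+$ by the reverse Minkowski inequality.

Suppose that $p\wedge q<1<p\vee q$ and that (2) holds. Cut a rectangle $R$ into $n$ equal parts by dividing the variable with the smaller exponent. This gives $\Phi(\mathbb 1_R)\le Cn^{1-1/(p\wedge q)}\|\mathbb 1_R\|$ for all $n$. Hence $\Phi(\mathbb 1_R)=0$ and $\Psi(\mathbb 1_R)\ge\|\mathbb 1_R\|$. Dividing the other variable of the unit square now gives $\Psi(1)\ge n^{1-1/(p\vee q)}$ for all $n$, which is impossible. $\square$

### 7. Empirical Distribution Functions

Let $X,X_1,X_2,\dots$ be iid real rv's with an arbitrary nondegenerate df $F$. Let $\mathbb V$ be a function space over $(T_F,\mu)$, where $\mu$ is a $\sigma$-finite Borel measure. Neither separability nor order continuity is assumed. We write $m=m_F$ and use $\psi$ from (1.1). For weighted sup-norms, the following criterion reduces to the weighted Glivenko-Cantelli theorem (cf. Wellner [18]).

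**Theorem 7.1:** *We have $\rho(\mathbb F_n-F)\to0$ a.s. if and only if*

$$\lim_{s\downarrow0}\rho(m\mathbb 1_{\{m<s\}})=0\tag{7.1}$$

*and*

$$\sum_{n\ge1}Pr\big(\rho(\psi(X)/n)>\epsilon\big)<\infty\quad\text{for every }\epsilon>0.\tag{7.2}$$

**Proof:** We may take $X_i=F^{-1}(U_i)$ for iid Uniform $(0,1)$ rv's $U_i$. Then $\psi(X_i)$ is monotone in $U_i$ on each side of $1/2$, so the events in (7.2) are measurable. Put $\mathbb S_n=n^{-1}\sum_{i\le n}\psi(X_i)$. Then $|\mathbb F_n-F|=|\mathbb S_n-m|$.

Assume the SLLN. For $s\le\min_{i\le n}U_i\wedge(1-U_i)$, the function $\mathbb S_n$ vanishes on $\{m<s\}$. Hence $\rho(m\mathbb 1_{\{m<s\}})\le\rho(\mathbb S_n-m)$, and (7.1) follows. Since $m\le1/2$, we also have

$$\psi(X_n)/n\le2|\psi(X_n)-m|/n\le2|\mathbb S_n-m|+2|\mathbb S_{n-1}-m|.$$

Thus $\rho(\psi(X_n)/n)\to0$ a.s., and the Borel-Cantelli lemma gives (7.2).

Conversely, assume (7.1) and (7.2). Then $\psi(X)\in\mathbb V$ a.s., which implies $\mathbb 1_{\{m\ge s\}}\in\mathbb V$ for all $s>0$. By the Glivenko-Cantelli theorem, $\rho((\mathbb S_n-m)\mathbb 1_{\{m\ge s\}})\to0$ a.s. Put $T_0=\{F\le1/2\}\cap T_F$. We will show that for each $\epsilon>0$, almost surely,

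$$\limsup_n\rho(\mathbb S_n\mathbb 1_{T_0\cap\{m<s\}})\le8\epsilon+12\rho(m\mathbb 1_{\{m<s\}})\quad\text{for all }s>0.\tag{7.3}$$

The same argument with $1-U_i$ in place of $U_i$ applies to $T_F\setminus T_0$. Together with (7.1), this will prove the theorem.

Put $e_u=\mathbb 1_{T_0\cap\{m>u\}}$ and $s_j=Pr(\rho(2^{-j}e_{U_1})>\epsilon)$ for $j\ge0$. Since $e_{U_1}\le\psi(X_1)$, condition (7.2) gives $\sum_j2^js_j<\infty$. Define

$$\sigma_j=\sum_{i\ge0}2^{-|i-j|}(2^is_i+2^{-i}),\qquad u_j=2^{-j}\sigma_j.$$

Then $\sum_j\sigma_j<\infty$, $\sigma_j\ge2^{-j}$ and $\sigma_{j-l}\le2^l\sigma_j$ for $0\le l\le j$. Since $u_j>s_j$ and $e_u$ decreases in $u$,

$$\rho(2^{-j}e_{u_j})\le\epsilon,\qquad j\ge0.\tag{7.4}$$

For large $j$, let $l=l(j)$ be the largest integer with $16^l\sigma_j\le1$. Then

$$0\le l\le j/4,\qquad16^{-l}<16\sigma_j,\qquad2^ju_{j-l}\le4^l\sigma_j\le\sigma_j^{1/2}.$$

Let $N_j(u)$ be the number of $i\le2^j$ with $U_i\le u$. Union bounds give

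$$Pr(N_j(u_j)\ge1)\le\sigma_j,\qquad Pr(N_j(u_{j-l})\ge2)\le\sigma_j.$$

By Chernoff's inequality, with an absolute constant $c$,

$$Pr\big(N_j(2^{h-j})>3\cdot2^h\text{ for some integer }h\in[l,j]\big)\le\sum_{h\ge l}e^{-2^h}\le c\,16^{-l}\le16c\,\sigma_j.$$

Almost surely, none of these three events occurs for large $j$. Considering the ranges $u\le u_{j-l}$, $u_{j-l}<u\le2^{l-j}$ and $u>2^{l-j}$ in turn, we then get

$$N_j(u)\le\mathbb 1\{u>u_j\}+3\cdot2^l\,\mathbb 1\{u>u_{j-l}\}+6\cdot2^ju,\qquad0<u<1.$$

For $2^{j-1}<n\le2^j$, it follows that on $T_0$,

$$\mathbb S_n\le2^{1-j}N_j(m)\le2\cdot2^{-j}e_{u_j}+6\cdot2^{-(j-l)}e_{u_{j-l}}+12m.$$

Now (7.4) yields (7.3). This proves Theorem 7.1. $\square$

For a quasi-norm, (7.2) means $E\|\psi(X)\|<\infty$. Given this and order continuity, (7.1) means $m\in\mathbb V$. Hence Corollary 2.3 follows. Theorem 6.1 of [14] derives the SLLN for an $L$-statistic from the SLLN for $\mathbb F_n$ in a quasi-Banach function space on which the associated superposition operator acts into $\mathbb L_1$. For iid samples, Theorem 7.1 makes that hypothesis explicit in every such space.

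The last example shows that Corollary 2.3 cannot be proved by passing to a Banach subspace, and that independence is essential in it.

**Example 7.2:** Let $F$ be the uniform df, and let $\mu$ be counting measure on the points $t_j=2^{-j}$, $j\ge1$. Split the positive integers into consecutive blocks $J_k$ of length $k$, and put $a_j=k^{-3}$ for $j\in J_k$. Define

$$\|f\|_k=\Big(\sum_{j\in J_k}|a_j2^jf(t_j)|^{1/2}\Big)^2,\qquad\|f\|=\sup_k\|f\|_k,\qquad\mathbb V=\{f:\|f\|_k\to0\}.$$

This space is separable and order continuous. Since $\|m\|_k=1/k$, we have $m\in\mathbb V$. With probability $2^{-j-1}$, the element $\psi(X)$ equals the indicator $\psi_j$ of $\{t_1,\dots,t_j\}$, and otherwise it vanishes. Since $a_j$ is of order $j^{-3/2}$, we have $\|\psi_j\|\le ca_j2^j$ and $\sum_ja_j<\infty$. Hence (1.2) holds, and so does the iid SLLN.

On the other hand, $y_k=\sum_{j\in J_k}2^{-j-1}\psi_j$ is at least $m/2$ on the $k$-th block. So $\|y_k\|\ge1/(2k)$ and $\sum_k\|y_k\|=\infty$. For any Banach subspace, $\sum_k\|y_k\|_{\mathbb B}\le E\|\psi(X)\|_{\mathbb B}$, and therefore this expectation is infinite. By Theorem 5.1, the distribution of $\psi(X)$ fails the ergodic WLLN.
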